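# Tight Time–Accuracy Bounds for Selecting N α-Vectors under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP policy is easier to explain when it has few α-vectors. The α-min-2 approach of Dujardin, Dietterich and Chadès selects $N$ vectors from a given set $\Gamma$ so as to minimize the largest loss of value over all beliefs. We determine, up to constant factors in the exponent, how long this takes for each approximation ratio $\rho$. A deterministic algorithm achieves ratio $\rho$ with at most $N$ vectors in time $|\Gamma|^{O(N/\rho)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), an exponent of $\Omega(N/\rho)$ is necessary when the number of states is unbounded. This holds even if the algorithm may return any fixed larger number of vectors. Under ETH, the best polynomial-time ratio, as a function of $N$ alone, is therefore $\Theta(N)$. We also show that the heuristic α-min-2-fast has worst-case ratio exactly $\min(N,|S|)$ on $|S|$ states, up to its precision parameter.

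## Introduction

Partially Observable Markov Decision Processes (POMDPs) are used to advise conservation managers (Chadès et al. 2008), who need to understand a policy before they follow it. This need has led to solvers that limit the number of α-vectors (Dujardin, Dietterich, and Chadès 2015; 2017; Ferrer-Mestres et al. 2021).

Dujardin, Dietterich, and Chadès (2017) give two algorithms that reduce a policy $\Gamma$ to $N$ vectors. The first, α-min-2-fast, is presented without a performance guarantee. The second, α-min-2-p, reaches any precision, but its time bound contains the factors $|\Gamma|^N$ and $2^{|\Gamma|}$. The authors leave better worst-case bounds to future work. Exhaustive search already removes the factor $2^{|\Gamma|}$. What remains is whether $|\Gamma|^N$ can be improved, and at what cost in quality.

We answer this question for all approximation ratios. Under ETH, and with an unbounded number of states, ratio $\rho$ requires an exponent of order $N/\rho$ (Proposition 4). An exponent of this order also suffices (Proposition 7). In particular, the exponent $N$ of α-min-2-p can be improved by at most a constant factor, even for precision $1/2$ on vectors with entries in $[0,1]$. At the other end of the range, α-min-2-fast turns out to guarantee ratio $\min(N,|S|)$ (Proposition 2). Polynomial time suffices for ratio $O(N)$, and under ETH it does not suffice for ratio $o(N)$.

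We first define the problem and review earlier work. We then analyze α-min-2-fast, prove the lower bound, and give the matching algorithm.

## N-POMDPs and the selection problem

### The selection problem

Let $S$ be a finite set of states and let $B$ be the set of beliefs, that is, of probability distributions on $S$. A policy is given by a set $\Gamma\subset\mathbb Q^S$ of $n$ α-vectors, with value function $V(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$. We write $\|\Gamma\|$ for its length in bits. We call $\Gamma$ *minimal* if each of its vectors is the unique maximizer at some belief.

The *regret* of a vector, the regret of a set $U\subseteq\Gamma$, and the *gap* of $U$ are
$$r_\alpha(b)=V(b)-\alpha\cdot b\ge 0,\qquad r_U(b)=\min_{u\in U}r_u(b),\qquad g(U)=\max_{b\in B}r_U(b).$$
The empty set has infinite regret. The selection problem, which is Problem 8 of Dujardin, Dietterich, and Chadès (2017), is
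$$g^*=\min_{U\subseteq\Gamma,\ |U|\le N}g(U).\tag{1}$$
An algorithm has *ratio* $\rho$ if it always returns at most $N$ vectors of $\Gamma$ with gap at most $\rho g^*$. We assume $1\le N<n$.

### Related work

With relative instead of absolute loss, Problem 1 is the regret minimization problem of Nanongkai et al. (2010), which is NP-hard (Chester et al. 2014). The hitting-set algorithms of Agarwal et al. (2017) work in fixed dimension and exceed the size budget by a logarithmic factor. Blum, Har-Peled, and Raichel (2016) treat the Euclidean analogue in high dimension, and also exceed the budget. We know of no earlier polynomial-time algorithm for Problem 1 that respects the budget and has a ratio depending only on $N$.

The closest lower bounds concern set cover. Under ETH, finding a cover by any bounded number of sets requires exponent $\Omega(k)$ when $k$ sets suffice (Karthik, Laekhanukit, and Manurangsi 2019). Guruswami and Ren (2026) and Lin and Zheng (2026) give stronger inapproximability factors for the size of the cover.

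These results say little about the ratio in Problem 1. If sets are encoded by their indicator vectors, a cover by $k$ sets only guarantees gap $1-1/k$, while a non-cover has gap $1$. Our reduction produces $N$ sets of which *any* $K$ form a cover, with $N$ arbitrarily larger than $K$. This lowers the first gap to $K/N$.

### Mixtures

**Definition 1.** *For $\epsilon\ge0$, an $\epsilon$-mixture for $\alpha\in\Gamma$ is a probability distribution $\mu$ on $\Gamma$ such that $\alpha(s)\le\sum_\beta\mu(\beta)\beta(s)+\epsilon$ for every $s\in S$.*

The point mass at $\alpha$ is an $\epsilon$-mixture for $\alpha$. Every $\epsilon$-mixture for $\alpha$ satisfies
$$\sum_\beta\mu(\beta)\,r_\beta(b)\le r_\alpha(b)+\epsilon\qquad\text{for all }b\in B.\tag{2}$$

**Proposition 1.** *If $g(U)\le\epsilon$, then every $\alpha\in\Gamma$ has an $\epsilon$-mixture supported on at most $\min(|U|,|S|)$ vectors of $U$.*

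*Proof.* Consider the matrix game in which the minimizer picks $u\in U$, the maximizer picks $s\in S$, and the payoff is $\alpha(s)-u(s)$. Its value is $\max_b\min_u(\alpha-u)\cdot b\le\epsilon$. By the minimax theorem, an optimal strategy of the minimizer is an $\epsilon$-mixture. Since the maximizer has $|S|$ pure strategies, a basic optimal strategy of the minimizer uses at most $|S|$ vectors. □

## The ratio of α-min-2-fast

Let $B(\alpha)=\{b: r_\alpha(b)=0\}$. The algorithm α-min-2-fast minimizes, within an additive precision $p$ and subject to $|U|\le N$, the quantity
$$\hat g(U)=\max_{\alpha:\,B(\alpha)\ne\emptyset}\ \min_{u\in U}\ \max_{b\in B(\alpha)}r_u(b).\tag{3}$$

**Proposition 2.** *Let $d=\min(N,|S|)$. The output of α-min-2-fast has gap at most $d\,g^*+p$. For all $N,|S|\ge2$, the factor $d$ cannot be replaced by a smaller one.*

*Proof.* The regions $B(\alpha)$ cover $B$, so $g\le\hat g$. Let $Q$ solve Problem 1. By Proposition 1, each $\alpha$ has a $g^*$-mixture that gives mass at least $1/d$ to some $q\in Q$. By (2), $r_q\le d\,g^*$ on $B(\alpha)$. Hence $\hat g(Q)\le d\,g^*$, which proves the bound.

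For tightness we may assume $|S|=d$, since duplicating a state changes neither $g$ nor $\hat g$. Take $0<\eta<1/(4d)$ and $\lambda=d-\eta$. Put $x=N(b_1-1+\eta)/\eta$. Let $\Gamma$ consist of the zero vector and the $N$ vectors defined by
$$q_i\cdot b=\lambda-d(\lambda+1)b_i\quad(1\le i\le d),\qquad z_j\cdot b=2d(2jx-j^2)\quad(1\le j\le N-d).$$
Since $\sum_iq_i\cdot b=-d$, omitting only the zero vector gives gap at most $1$. So $g^*\le1$.

Whenever $b_1\le1-\eta$, every $z_j$ has value at most $-2d$. Therefore $B(0)$ is the simplex on which all $q_i\cdot b\le0$. Each $q_i$ has value $-d$ at one vertex of this simplex. Any set that omits the zero vector thus has $\hat g\ge d$. On the other hand, $\hat g(\Gamma\setminus\{q_1\})\le\lambda$, because $r_0\le\lambda$ on $B(q_1)$. For $p<\eta$, the algorithm must keep the zero vector and omit another one.

If it omits $z_j$, its regret is at least $d$ at a belief with $x=j$. If it omits $q_i$, take $b_i=\eta$ and spread the remaining mass evenly. All other vectors are nonpositive there, so its regret is at least $\lambda-d(\lambda+1)\eta$. This tends to $d$ as $\eta\to0$. □

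## The lower bound

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma (Impagliazzo, Paturi, and Zane 2001). There is $\delta>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in deterministic time $O(2^{\delta m})$.

We also use the reverse multiplication-friendly embeddings of Cascudo et al. (2018). They prove that there is an absolute constant $\kappa$ with the following property. For infinitely many $\tau$, there are an integer $e\le\kappa\tau$ and $\mathbb F_2$-linear maps $\phi:\mathbb F_2^\tau\to\mathbb F_{2^e}$ and $\psi:\mathbb F_{2^e}\to\mathbb F_2^\tau$ such that
$$\psi(\phi(u)\phi(v))=u*v\qquad\text{for all }u,v\in\mathbb F_2^\tau.\tag{4}$$
Here $*$ is the componentwise product. Since $\psi(\phi(u)^2)=u$, the map $\phi$ is injective, $\psi$ is surjective, and $e\ge\tau$.

### The reduction

The reduction encodes an assignment by low-degree polynomials. Each α-vector represents claimed values of these polynomials at one point. Each state is a short certificate that certain claims are incompatible.

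Checking products block by block with polynomials follows Aaronson and Wigderson (2009). The use of such protocols to create gaps is due to Abboud, Rubinstein, and Williams (2017) and Karthik, Laekhanukit, and Manurangsi (2019).

**Proposition 3.** *Fix integers $N'\ge N>K\ge1$. From a 3-CNF formula with $m$ clauses, one can construct in time $2^{8\kappa m/K}\mathrm{poly}(m)$ a minimal set $\Gamma\subset[0,1]^S$, with $|S|\le\mathrm{poly}(m)$ and $\log|\Gamma|=\Theta(m)$, such that:*

*(a) if the formula is satisfiable, then $g^*\le K/N$;*

*(b) otherwise, for every $U\subseteq\Gamma$ with $|U|\le N'$, there is a state at which all vectors of $U$ equal $0$ and some vector of $\Gamma$ equals $1$.*

*The polynomials and implicit constants may depend on $K$, $N$ and $N'$.*

*Proof.* Fix an embedding (4) whose field $\mathbb F=\mathbb F_{2^e}$ has more than $N'$ elements. Let $h=\lceil K/2\rceil$, so that $2h-1\le K$. Fix distinct $\theta_1,\dots,\theta_h\in\mathbb F$.

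*Product equations.* For a clause, let $l_1,l_2,l_3$ be the affine functions over $\mathbb F_2$ that equal $1$ when the respective literals are false. Introduce a new variable $z$ and the equations $l_1l_2=z$ and $zl_3=0$. The formula is satisfiable exactly when the resulting $2m$ equations have a common solution $x$.

Put $L=\lceil2m/(\tau h)\rceil$. Pad the system with equations $0\cdot0=0$ and split it into $Lh$ groups of size $\tau$:
$$a^1_{t,i}(x)*a^2_{t,i}(x)=a^3_{t,i}(x)\qquad(1\le t\le L,\ 1\le i\le h).\tag{5}$$
Each map $a^1_{t,i},a^2_{t,i},a^3_{t,i}$ is affine and takes values in $\mathbb F_2^\tau$.

*Encodings and views.* An *encoding* $\omega$ consists of an assignment $x$ and, for each $t\le L$, three polynomials $f^1_t,f^2_t,f^3_t$ over $\mathbb F$. Their degrees are at most $h-1$, $h-1$ and $2h-2$, and for all $i$ they must satisfy
$$f^1_t(\theta_i)=\phi(a^1_{t,i}(x)),\qquad f^2_t(\theta_i)=\phi(a^2_{t,i}(x)),\qquad\psi(f^3_t(\theta_i))=a^3_{t,i}(x).\tag{6}$$
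The encodings form an affine space over $\mathbb F_2$, described by $O(m)$ equations in $O(m)$ bits. It is nonempty, by interpolation and the surjectivity of $\psi$.

A *view* is a pair $(j,y)$, consisting of a *point* $j\in\mathbb F$ and a list $y\in(\mathbb F^3)^L$ of triples. It is *admissible* if, in each triple, the third entry is the product of the first two. The views of an encoding $\omega$ are the pairs $(j,\omega[j])$, where
$$\omega[j]=\big(f^1_t(j),f^2_t(j),f^3_t(j)\big)_{t\le L}.$$
We need two facts.

(i) If the formula is satisfiable, some encoding has only admissible views. Take a solution of (5), interpolate $f^1_t$ and $f^2_t$, and set $f^3_t=f^1_tf^2_t$. The last condition in (6) follows from (4).

(ii) If some encoding has $K$ admissible views, the formula is satisfiable. Each $f^3_t-f^1_tf^2_t$ has degree at most $2h-2$ and at least $K$ roots, so it is zero. Then (4) and (6) give (5).

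*States.* For each set $J$ of $K$ points, the tuples $(\omega[j])_{j\in J}$ form a nonempty affine subspace of $\mathbb F_2^{3eLK}$. By Gaussian elimination, describe it by at most $3eLK$ equations of the form
$$\sum_{j\in J}\xi_j(y_j)=\text{constant},\tag{7}$$
where each $\xi_j:(\mathbb F^3)^L\to\mathbb F_2$ is a linear form. Let $\Phi$ be the set of all forms that occur, over all $J$. Then $|\Phi|=O(m)$.

For $\Xi\subseteq\Phi$, the *$\Xi$-sketch* of a view $(j,y)$ is $(j,(\xi(y))_{\xi\in\Xi})$. A state is a pair $(\Xi,Z)$ such that:

- $\Xi\subseteq\Phi$ and $|\Xi|\le K2^{N'}$;
- $Z$ is a set of at most $N'$ $\Xi$-sketches;
- every encoding has fewer than $K$ views whose $\Xi$-sketches lie in $Z$.

There are $\mathrm{poly}(m)$ choices of $\Xi$, and a bounded number of choices of $Z$ for each. The third condition is tested by solving one linear system for each $K$ sketches of $Z$ with distinct points. The states can therefore be listed in time $\mathrm{poly}(m)$.

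*Vectors.* There is one vector for each admissible view. Its entry at $(\Xi,Z)$ is $0$ if the $\Xi$-sketch of the view lies in $Z$, and $1$ otherwise. The number of vectors is $n=2^{e(2L+1)}$. Hence $\log_2 n=\Theta(m)$ and
$$\log_2n\le\frac{4em}{\tau h}+3e\le\frac{8\kappa m}{K}+3e.$$

To make $\Gamma$ minimal, add two further states, at which the $i$-th vector has entries $1-(i/n)^2/N$ and $1-(1-i/n)^2/N$. At the belief with masses $1-\zeta$ and $\zeta$ on these states, its value is
$$1-\frac{(\zeta-i/n)^2+\zeta(1-\zeta)}N.$$
It is thus the unique maximizer at $\zeta=i/n$. The whole construction takes time $n\cdot\mathrm{poly}(m)$.

*Proof of (a).* Select $N$ views of the encoding given by (i). At each state $(\Xi,Z)$, fewer than $K$ of their vectors equal $0$. At the two further states, all entries are at least $1-1/N$. The average of the selected vectors is therefore at least $1-K/N$ in every coordinate. Since $V\le1$, their gap is at most $K/N$.

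*Proof of (b).* Let $U$ be a set of at most $N'$ admissible views. By (ii), no $K$ members of $U$ with distinct points are views of a single encoding. Each such $K$-subset therefore violates one of its equations (7). Choose one violated equation for each subset, and let $\Xi$ contain the forms in the chosen equations. Then $|\Xi|\le K2^{N'}$. Let $Z$ be the set of $\Xi$-sketches of $U$.

Suppose that an encoding had $K$ views with sketches in $Z$. Some $K$ members of $U$, with distinct points, would have the same sketches. The equation chosen for these members depends only on their sketches, so the encoding would violate it too. This is impossible, and so $(\Xi,Z)$ is a state.

All vectors of $U$ equal $0$ at this state. Since $|\mathbb F|>N'$, some point $j$ does not occur in $U$. The view $(j,0)$ is admissible, and its vector equals $1$ there. □

### The time needed for a given ratio

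**Proposition 4.** *Assume ETH. There is a constant $c>0$ such that the following holds for every fixed $\rho\ge1$ and all fixed integers $N'\ge N\ge\rho/c$. No deterministic algorithm with running time $O(\|\Gamma\|^{cN/\rho})$ always returns at most $N'$ vectors of $\Gamma$ with gap at most $\rho g^*+1/2$, where $g^*$ is the optimum for $N$ vectors. This holds even for minimal sets $\Gamma\subset[0,1]^S$ with $|S|\le(\log|\Gamma|)^{O(1)}$, where the last exponent may depend on $N'$.*

*Proof.* Take $c=\min(1/3,\ \delta/(96\kappa))$ and $K=\lfloor N/(3\rho)\rfloor$. Then $1\le K<N$ and $K\ge N/(6\rho)$. Apply Proposition 3 and run the supposed algorithm.

For a satisfiable formula, its output has gap at most $\rho K/N+1/2\le5/6$. For an unsatisfiable formula, its output has regret $1$ at a belief concentrated on one state. Inspecting these $|S|$ beliefs decides satisfiability.

Since $cN/\rho\ge1$, the total time is at most
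$$\big(2^{8\kappa m/K}\mathrm{poly}(m)\big)^{cN/\rho}\le2^{48\kappa cm}\mathrm{poly}(m)\le2^{\delta m/2}\mathrm{poly}(m).$$
This contradicts ETH. □

**Remark.** Under ETH, no algorithm with time $f(N)\|\Gamma\|^{O(1)}$ has ratio $o(N)$, for any function $f$. Indeed, one can fix $N$ so large that $cN/\rho$ exceeds the algorithm's exponent.

Proposition 4 also applies to the size-constrained Bellman backup that α-min approximates (Problem 6 of Dujardin, Dietterich, and Chadès 2017). Take one action with reward vector $\alpha$ for each $\alpha\in\Gamma$, and a zero continuation value.

## The α-min-walk algorithm

We now match Proposition 4. Fix an integer $K$ with $1\le K\le N$. The algorithm will have ratio $O(N/K)$ and will enumerate only subsets of size at most $K$.

For $Y\subseteq\Gamma$, let
$$w(\alpha,Y)=\max\{\mu(Y):\mu\text{ is an }\epsilon\text{-mixture for }\alpha\}.\tag{8}$$
This is a linear program. The value of $\epsilon$ is that of the current procedure call.

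**Definition 2.** *A triple $(F,k,\epsilon)$ with $F\subseteq\Gamma$ is feasible if some $Q\subseteq\Gamma$ with $|Q|\le k$ satisfies $g(F\cup Q)\le\epsilon$.*

The algorithm uses two procedures. RESERVE frees part of the budget at a constant-factor cost in the gap. COMPLETE then spends the freed budget.

### The RESERVE procedure

This procedure adapts to mixtures the center-capturing vertices and the halving argument of Panigrahy and Vishwanathan (1998) for asymmetric $k$-center. Put
$$I(v)=\{\alpha:w(\alpha,\{v\})\ge1/2\},\qquad I(F)=\bigcup_{v\in F}I(v).$$
Then $v\in I(v)$, and (2) gives
$$r_\alpha\ge r_v/2-\epsilon\qquad\text{for }\alpha\in I(v).\tag{9}$$

**Algorithm 1** RESERVE$(F,k,\epsilon)$

1. Set $F'\leftarrow F$.
2. While there is $v\in\Gamma$ all of whose $\epsilon$-mixtures give positive mass to $I(v)\setminus I(F')$, add one such $v$ to $F'$.
3. Let $a=|F'\setminus F|$. If $a>k$, fail.
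4. Return $(F',\ \lfloor\frac78(k-a)\rfloor,\ 26\epsilon)$.

**Proposition 5.** *Algorithm 1 runs in polynomial time. On a feasible triple, it does not fail and returns a feasible triple.*

*Proof.* The condition in line 2 is tested by applying (8) to the complement of $I(v)\setminus I(F')$. Each addition enlarges $I(F')$, so there are at most $n$ additions.

Let $Q$ witness feasibility. Every vector has an $\epsilon$-mixture supported on $F\cup Q$, and $F\subseteq I(F')$. Each addition therefore brings a new member of $Q$ into $I(F')$. At termination, $Q_1=Q\setminus I(F')$ has at most $k-a$ members. In particular, $a\le k$.

Fix $q\in Q_1$. By the stopping condition, $q$ has an $\epsilon$-mixture that avoids $I(q)\setminus I(F')$. Draw $\beta$ from it. If $\beta\in I(F')$, keep it. Otherwise, replace it by a draw from an $\epsilon$-mixture for $\beta$ supported on $F\cup Q$. In that case $\beta\notin I(q)$, so the new draw equals $q$ with probability less than $1/2$. The resulting distribution $\nu_q$ is supported on $I(F')\cup Q_1$, and
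$$\nu_q(q)\le1/2,\qquad\sum_\beta\nu_q(\beta)r_\beta\le r_q+2\epsilon.\tag{10}$$

For the analysis, mark each member of $Q_1$ independently with probability $1/4$. Call $q$ *removable* if it is marked and $\nu_q$ gives mass at least $1/4$ to unmarked vectors. Given that $q$ is marked, the other marked vectors have expected mass at most $(1-\nu_q(q))/4$. By Markov's inequality, their mass is at most $(1-\nu_q(q))/2$ with probability at least $1/2$, and then $q$ is removable.

Some marking thus makes at least $|Q_1|/8$ vectors removable. Delete them from $Q_1$ to obtain $Q'$, so that $|Q'|\le\lfloor\frac78(k-a)\rfloor$.

Fix a belief $b$ and a real number $G\le r_{F'\cup Q'}(b)$. By (9), every member of $I(F')\cup Q'$ has regret at least $G/2-\epsilon$ at $b$. Some $q\in F\cup Q$ has $r_q(b)\le\epsilon$. If $q\in I(F')\cup Q'$, then $G\le4\epsilon$. Otherwise $q$ is removable, and (10) gives $(G/2-\epsilon)/4\le3\epsilon$. In both cases $G\le26\epsilon$. Hence $g(F'\cup Q')\le26\epsilon$. □

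### The COMPLETE procedure

We treat mixtures as the transitions of a random walk on $\Gamma$. By (2), each step raises the expected regret by at most $\epsilon$, at every belief. It is therefore enough to select vectors that short walks are likely to reach.

The subroutine WALK$(T,y,t,\gamma)$ receives a set $T\subseteq\Gamma$, positive weights $y$ on $\Gamma$, a length $t$ and a threshold $\gamma$. It considers a walk whose initial distribution is proportional to $y$. For $j=1,\dots,t$, it defines step $j$ as follows.

- Let $\nu(\alpha)$ be the probability that the walk is at $\alpha$ and has not stopped.
- Choose $X_j\subseteq\Gamma$ with $|X_j|\le K$ to maximize $\sum_\alpha\nu(\alpha)w(\alpha,T\cup X_j)$.
- From $\alpha$, the walk moves according to a mixture that attains $w(\alpha,T\cup X_j)$. It stops if it lands in $T\cup X_j$.

Let $\sigma(\alpha)$ be the probability that this walk, started at $\alpha$, has not stopped after $t$ steps. The subroutine returns
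$$T'=\{\alpha:\sigma(\alpha)\le\gamma\},\qquad U'=X_1\cup\dots\cup X_t.$$
All these probabilities are computed exactly, so WALK is deterministic. A walk started in $T$ stops at its first step, so $T\subseteq T'$.

COMPLETE combines WALK with iterative reweighting, as in Clarkson (1993). Its phases shrink the uncovered part of an optimal solution, in the spirit of Archer (2001). For $i\ge1$, put
$$k_i=k\,2^{-i(i-1)/2},\qquad t_i=\lceil(2i+2)k_i/K\rceil,\qquad\gamma_i=2^{-i-1},\qquad m_i=2^{i+2}\lceil\log_2n\rceil.$$

**Algorithm 2** COMPLETE$(F,k,\epsilon)$

Call PHASE$(1,F,\emptyset)$ and return the recorded set with the smallest gap. The procedure PHASE$(i,T,U)$ is:

1. If $k_i\le K$, record $F\cup U\cup X$ for every $X\subseteq\Gamma$ with $|X|\le k_i$, and return.
2. Initialize local weights $y(\alpha)\leftarrow1$ for all $\alpha\in\Gamma$.
3. Repeat $m_i$ times:
   - set $(T',U')\leftarrow$ WALK$(T,y,t_i,\gamma_i)$;
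   - call PHASE$(i+1,T',U\cup U')$;
   - double $y(\alpha)$ for every $\alpha\notin T'$.

**Proposition 6.** *For $0\le k\le n$, Algorithm 2 runs in time $n^K$ times a polynomial in its input length, and returns at most $|F|+11k$ vectors. If $(F,k,\epsilon)$ is feasible, their gap is at most $(2+20k/K)\epsilon$.*

*Proof.* *Size and time.* A phase that calls WALK has $k_i>K$, so $t_i\le(2i+3)k_i/K$. Along any branch of the recursion,
$$\sum_it_i\le\frac kK\sum_{i\ge1}(2i+3)2^{-i(i-1)/2}\le\frac{10k}K.\tag{11}$$
Each step adds at most $K$ vectors, and line 1 adds at most $k$. This proves the size bound.

If $\Lambda$ levels of the recursion call WALK, then $2^{\Lambda(\Lambda-1)/2}\le n$, so $\Lambda=O(\sqrt{\log n})$. The number of branches is
$$\prod_{i\le\Lambda}m_i\le n\,(8\lceil\log_2n\rceil)^\Lambda=n^{1+o(1)}.$$
Each step of a walk, and each execution of line 1, examines $O(n^K)$ sets and solves $n$ linear programs for each. Walks have length at most $10n$, so all numbers have polynomial length. This proves the time bound.

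*A good branch.* Let $Q$ witness feasibility. Call PHASE$(i,T,U)$ *good* if $|Q\setminus T|\le k_i$. The initial call is good, and $F\subseteq T$ in every call. We show that a good call with $k_i>K$ makes a good recursive call.

Let $X$ be a uniformly random subset of $Q\setminus T$ of size $\min(K,|Q\setminus T|)$. Every member of $F\cup Q$ lies in $T\cup X$ with probability at least $K/k_i$. By Proposition 1, $\mathbb E\,w(\alpha,T\cup X)\ge K/k_i$ for every $\alpha$. Each step of WALK therefore stops at least a fraction $K/k_i$ of the remaining mass. It follows that
$$\sum_\alpha y(\alpha)\sigma(\alpha)\le\exp(-2i-2)\,y(\Gamma)\le2^{-2i-3}y(\Gamma).$$
By Markov's inequality, $y(\Gamma\setminus T')\le2^{-i-2}y(\Gamma)$.

After the $m_i$ repetitions, the total weight is thus at most
$$n(1+2^{-i-2})^{m_i}\le2^{4\lceil\log_2n\rceil}.$$
So each weight is doubled at most $4\lceil\log_2n\rceil=2^{-i}m_i$ times. Averaging over the repetitions, and using $T\subseteq T'$, one of them satisfies
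$$|Q\setminus T'|\le2^{-i}|Q\setminus T|\le k_{i+1}.$$
Its recursive call is good.

*The gap.* Follow good calls to the end, and write $T_1=F,T_2,\dots,T_{\Lambda+1}$ for their sets. The last call records a set $R=F\cup U\cup X$ with $X=Q\setminus T_{\Lambda+1}$. Fix a belief $b$ and a real number $G$ with $0\le G\le r_R(b)$. We claim that every $\alpha\in T_i$ satisfies
$$r_\alpha(b)\ge G_i:=G-\sum_{j<i}(\gamma_jG+t_j\epsilon).\tag{12}$$

This holds for $i=1$ because $F\subseteq R$. Suppose it holds for $i$, and start the walk of phase $i$ at $\alpha\in T_{i+1}$. The walk can stop only in $T_i\cup R$, where the regret is at least $G_i$. Regrets are nonnegative elsewhere. Applying (2) at each step gives
$$r_\alpha(b)+t_i\epsilon\ge(1-\sigma(\alpha))G_i\ge G_i-\gamma_iG,$$
where the last inequality uses $G_i\le G$ and $\sigma(\alpha)\le\gamma_i$. This proves (12).

Some member of $F\cup Q\subseteq T_{\Lambda+1}\cup X$ has regret at most $\epsilon$ at $b$. Since $\sum_j\gamma_j\le1/2$, (11) and (12) give
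$$\epsilon\ge G/2-10(k/K)\epsilon.$$
Hence $g(R)\le(2+20k/K)\epsilon$. □

### The full algorithm

The optimum $g^*$ is the value of a matrix game whose entries are differences of entries of $\Gamma$. It is therefore either $0$ or between $2^{-P}$ and $2^P$, for an explicit integer $P$ polynomial in $\|\Gamma\|$.

**Algorithm 3** α-min-walk$(\Gamma,N,K)$

1. For each $\epsilon_0\in\{0\}\cup\{2^j:-P\le j\le P\}$:
   - starting from $(\emptyset,N,\epsilon_0)$, apply RESERVE 18 times in succession;
   - if no call fails, apply COMPLETE to the resulting triple.
2. Return the result with the smallest gap.

**Proposition 7.** *There is an absolute constant $C$ such that Algorithm 3 returns at most $N$ vectors with gap at most $C(N/K)g^*$, in deterministic time $|\Gamma|^K\mathrm{poly}(\|\Gamma\|)$. Consequently, every ratio $\rho\ge1$ can be achieved in time $|\Gamma|^{\lceil CN/\rho\rceil}\mathrm{poly}(\|\Gamma\|)$. The polynomials do not depend on $N$, $K$ or $\rho$.*

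*Proof.* After $j$ successful calls of RESERVE, the current triple satisfies $k\le(7/8)^j(N-|F|)$. This holds for $j=0$. It is preserved by a call that adds $a$ vectors, because
$$\tfrac78(k-a)\le(7/8)^{j+1}(N-|F|-a).$$
Since $(8/7)^{18}>11$, the final triple has $|F|+11k\le N$. By Proposition 6, every result has at most $N$ vectors.

One of the values tried satisfies $g^*\le\epsilon_0\le2g^*$. Its initial triple is feasible. By Propositions 5 and 6, its result has gap at most
$$(2+20k/K)\,26^{18}\cdot2g^*\le8\cdot26^{18}\,(N/K)\,g^*.$$
The same two propositions give the time bound. Take $C=8\cdot26^{18}$.

For $\rho\ge C$, use $K=\lceil CN/\rho\rceil\le N$. For $\rho<C$, exhaustive search has exponent $N\le CN/\rho$. □

## Discussion

Under ETH, Propositions 4 and 7 determine the cost of every approximation ratio for Problem 1, up to constant factors in the exponent. Once $N/\rho$ exceeds a constant, the product of the ratio and the best time exponent is $\Theta(N)$. Allowing any fixed larger number of vectors in the output does not change this. Proposition 2 also gives a reason to use α-min-2-fast on problems with few states. With two states, for example, its gap is at most twice the optimum, plus $p$.

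The results have three limits. First, our constant $C$ is far too large for practical use, and we have not run experiments. Most of it comes from RESERVE. Without that procedure, Algorithm 3 returns at most $11N$ vectors with gap at most $(4+40N/K)g^*$. Second, the lower bound uses a slowly growing number of states, and it does not determine the best polynomial-time ratio as a function of $|S|$. Third, all results concern the largest gap between value functions. They do not address the value, at one initial belief, of the best multistage policy with $N$ vectors per step.
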